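\documentclass{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Optimal Round Complexity of Decentralized\\ Non-convex Non-concave Saddle Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
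\maketitle

\begin{abstract}
We study saddle point problems on a network in which every node owns a private objective and is coupled to its neighbors, for instance by the quadratic consensus penalty. We ask how small the first-order residual can be made in $T$ communication rounds, when message size and local computation are unrestricted. We give a method whose root-mean-square residual is $\tilde O(1/T)$ on every network. The private objectives are arbitrary continuously differentiable functions. There is no Minty condition, no error floor, and no dependence on weak convexity constants, the spectral gap or the diameter. The rate is optimal up to logarithms, already for bilinear problems. In contrast, if the local gradients are replaced by general operators, even affine ones, the optimal rate is $\tilde\Theta(1/\sqrt T)$. Likewise, all $N$ nodes can reach a fixed accuracy in $\tilde O(\sqrt N)$ rounds, whereas variational inequalities require $\Omega(N)$ rounds. The proof rests on a localized saddle point theorem, which lets different parts of the network commit to values independently without losing a common approximate solution.
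\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the saddle point problem
\begin{equation}\label{eq:main}
\min_{x\in\cX_1\times\dots\times\cX_N}\ \max_{y\in\cY_1\times\dots\times\cY_N}\
f(x,y):=\sum_{n=1}^N f_n(z_n)+\sum_{\{n,m\}\text{ edge}}w_{nm}\,h_{nm}(z_n,z_m),
\end{equation}
where $z_n=(x_n,y_n)$ is the variable of node $n$ in a network. The function $f_n$ is private to that node, and the terms $h_{nm}$ couple neighbors. When they penalize disagreement, \eqref{eq:main} is the usual relaxation of the consensus problem behind decentralized adversarial training. Other couplings give multi-task models and zero-sum games between two teams on a graph. We assume no convexity or concavity, so the goal is approximate first-order stationarity.

Our starting point is the decentralized proximal point method of Liu, Mokhtari, Ozdaglar, Pattathil, Shen and Zheng \cite{dppsp}. For $\rho$-weakly convex-weakly concave objectives, they show that the stationarity error and the disagreement between neighbors decrease at the rate $O(1/\sqrt T)$, down to a floor of order $\sqrt\rho$. The floor disappears if the local operators share a Minty point. Their bounds involve neither the spectral gap nor the diameter, so they are meaningful before information has crossed the network. Their analysis, like most work in this area, treats the problem as a variational inequality (VI). This raises three questions. Does a network-independent guarantee need a Minty-type assumption? Is $1/\sqrt T$ the right rate? Is anything lost by passing to the VI?

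We answer these questions for Problem~\eqref{eq:main} and for one resource, the number of communication rounds.
\begin{itemize}
\item On every network and for arbitrary $C^1$ functions $f_n$, the root-mean-square residual can be made $\tilde O(1/T)$ in $T$ rounds (Theorem~\ref{thm:rate}).
\item No method does better than $\Omega(1/T)$, even on bilinear problems (Theorem~\ref{thm:lower}). Non-convexity and non-concavity therefore cost only logarithmic factors in rounds.
\item For the corresponding VIs the optimal rate is $\tilde\Theta(1/\sqrt T)$ (Theorem~\ref{thm:vi}). Passing to the VI squares the number of rounds.
\item A fixed accuracy at \emph{every} node is reached in $\tilde O(\sqrt N)$ rounds on any network, and in $O(\log N)$ rounds on a known tree (Corollary~\ref{cor:worst}). VIs need $\Omega(N)$ rounds on a path.
\end{itemize}
These results are information-theoretic. Nodes may forward their functions and compute without limit, whereas the method of \cite{dppsp} sends one vector per round. Without further assumptions, expensive local computation is unavoidable even for one node \cite{bcch}. What we determine is how far information has to travel.

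Section~\ref{sec:prelim} collects definitions and assumptions, and Section~\ref{sec:problem} fixes the model and the error measure. Section~\ref{sec:alg} describes the method and Section~\ref{sec:results} states the guarantees and lower bounds. Section~\ref{sec:conclusion} lists what remains open. The proofs are in the appendix.

\subsection{Related Work}

\textbf{Saddle-point problem.} For smooth convex-concave problems the gradient norm can be reduced at the rate $O(1/T)$ \cite{yoon}. Rates beyond that case rely on structure such as the Minty or weak Minty condition \cite{lrly,ddj}. The general problem is PPAD-hard and needs exponentially many queries. This was shown first for coupled constraints \cite{dsz} and recently for product constraints \cite{bc,bcch}. Shugart and Altschuler \cite{sa} proved that first-order methods can solve unconstrained quadratic convex-concave problems strictly faster than the corresponding VIs. Our separation is in a different model, concerns non-convex non-concave problems, and changes the exponent.

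\textbf{Decentralized optimization.} Decentralized gradient descent with a constant stepsize solves the quadratically penalized problem \cite{yly,zy}. Our communication model is the LOCAL model \cite{linial}, and we use the random clustering of Miller, Peng and Xu \cite{mpx}. The closest positive result that we know is due to Balliu et al.\ \cite{potential}, who find local optima of discrete potentials on bounded-degree graphs in polylogarithmically many rounds. Their argument uses the monotone improvement of a potential, which is unavailable when some variables minimize and others maximize. The pattern of first fixing outputs near cluster boundaries and then completing the clusters appears in \cite{quantum}, where it also leads to a $\sqrt N$ bound, for simulating quantum distributed algorithms.

\textbf{Decentralized saddle-point problem.} Optimal gossip methods are known for monotone problems \cite{kovalev}. The non-monotone guarantees of \cite{dppsp,dposg,beznosikov} assume a Minty condition. Equilibria of graphical games were studied in the LOCAL model in \cite{hirvonen}. We are not aware of an earlier network-independent rate faster than $1/\sqrt T$ for general non-convex non-concave problems.

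\textbf{Critical point theory.} Our main tool can be seen as an analogue of Ekeland's principle \cite{ekeland} for the saddle point theorem \cite{rabinowitz}. It borrows several ideas. Homological minimax values are used as in \cite{viterbo}. Comparing two functions that differ by a small bump follows the ``lenses'' of Guillermou and Viterbo \cite{gv}. The idea that exponential rescaling makes a distant boundary condition irrelevant underlies the Birkhoff attractors of Arnaud, Humili\`ere and Viterbo \cite{ahv}. A local-to-global argument whose loss depends on the dimension, and not on the number of cells, appears in \cite{gs}. We prove the quantitative statements that we need directly, using only textbook homology \cite{spanier}.

\medskip\noindent\textbf{Notation.} The norm $\|\cdot\|$ is Euclidean, and $\cN_{\cZ}(z)$ is the normal cone of a convex set $\cZ$ at $z$. The matrix $J$ changes the sign of all maximization coordinates, so $J\nabla f=(\nabla_xf,-\nabla_yf)$. We write $\nabla_n$ for the gradient in $z_n$, and $z_I$ for the restriction of $z$ to a set $I$ of coordinates or nodes. Distances between nodes, balls and diameters of sets of nodes are measured in hops in the whole network. The symbols $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors in $T$, $N$ and the dimension. Finally, $H_*$ is singular homology over the field with two elements.

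\section{Preliminaries}\label{sec:prelim}

The network is an undirected graph on $\{1,\dots,N\}$. The mixing matrix $W=(w_{nm})$ is symmetric and nonnegative, its rows sum to one, and its off-diagonal entries vanish outside the edges. We use the convention $h_{nm}(z_n,z_m)=h_{mn}(z_m,z_n)$.

\begin{assumption}\label{ass:sets}
The sets $\cX_n\subset\R^p$ and $\cY_n\subset\R^q$ are nonempty, convex and compact, and $\cZ_n=\cX_n\times\cY_n$ has diameter at most $D>0$. We put $d=p+q\ge1$.
\end{assumption}

\begin{assumption}\label{ass:coupling}
The functions $f_n:\R^d\to\R$ and $h_{nm}:\R^{2d}\to\R$ are $C^1$. There is $G>0$ such that, for all neighbors $n,m$, all $z_n\in\cZ_n$ and all $z_m,z_m'\in\cZ_m$,
\[
\|\nabla_nh_{nm}(z_n,z_m)\|\le G,\qquad
\|\nabla_nh_{nm}(z_n,z_m)-\nabla_nh_{nm}(z_n,z_m')\|\le \frac GD\,\|z_m-z_m'\|.
\]
\end{assumption}

No quantitative condition is placed on $f_n$. The next two definitions refer to a generic product $\cZ=\cX\times\cY$ of nonempty convex compact sets, where $\cY\subset\R^{q'}$.

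\begin{definition}\label{def:persist}
For a continuous function $u$ and $t\in\R$, let
\[
[u]_t=\{(x,y)\in\cX\times\R^{q'}:\ y\notin\cY\ \text{ or }\ u(x,y)<t\},
\]
an open subset of $\cX\times\R^{q'}$. A pair $(u',u)$ with $u'\le u$ is \emph{$\beta$-persistent} if, for some $t$, inclusion induces a nonzero map
\[
H_*([u']_t,[u]_t)\to H_*([u']_{t+\beta},[u]_{t+\beta}).
\]
\end{definition}

\begin{definition}\label{def:pin}
Let $g$ be a $C^1$ function, $I$ a set of coordinates and $\kappa,\varepsilon,\beta>0$. A point $c\in\cZ$ is a \emph{$(\kappa,\varepsilon,\beta)$-pin} of $g$ on $I$ if there are $C^1$ functions $\psi$ and $\phi\ge0$, depending only on $z_I$, such that
\begin{enumerate}
\item[(a)] $\|z_I-c_I\|_\infty\le\kappa$ for all $z\in\supp\phi$;
\item[(b)] $\|\nabla\psi\|_\infty\le\varepsilon$ and $\|\nabla(\psi+\phi)\|_\infty\le\varepsilon$ on $\supp\phi$;
\item[(c)] the pair $(g-\psi-\phi,\ g-\psi)$ is $\beta$-persistent.
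\end{enumerate}
\end{definition}

Informally, a shallow dent near $c_I$ changes the topology of the sublevel sets, and the change lasts over a range of levels of length $\beta$.

For a partition $\cP$ of the nodes into clusters, $\partial\cP$ is the set of nodes that have a neighbor in another cluster. The distance to the empty set is $+\infty$. We use the following form of the clustering of \cite{mpx}.

\begin{lemma}\label{lem:mpx}
Let $R\ge1$ be an integer, suppose that balls of radius $2R$ have at most $V$ nodes, and let $\gamma\ge\ln(4RV)/R$. Every node $v$ draws an independent exponential variable $\xi_v$ of rate $\gamma$. Node $n$ takes as its label the node $v$ maximizing $\min\{\xi_v,R\}-\dist(n,v)$, with ties broken by index. Let $\cP$ be the partition by labels. Then every node is within distance $R$ of its label, and for every node $n$ and integer $k\ge0$,
\[
\Pr\big[\min\{\dist(n,\partial\cP),R\}\le k\big]\le3\gamma(k+1).
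\]
\end{lemma}

\section{Problem Formulation}\label{sec:problem}

The \emph{data} of node $n$ consist of $f_n$, $\cZ_n$, the list of its neighbors, and the incident $w_{nm}$ and $h_{nm}$. All nodes know $T$, $G$, $D$, and an upper bound $V$ on the number of nodes in a ball of radius $T$. One can always take $V=N$. On rings and on grids of fixed dimension one can take $V$ polynomial in $T$, independently of $N$.

In each round, every node sends arbitrary messages to its neighbors. After $T$ rounds, node $n$ outputs a point $z_n\in\cZ_n$. This point can depend on random bits and on the data within distance $T$ of $n$.

Write $\cB_n=J\nabla f_n$. The \emph{residual} at node $n$ is
\begin{equation}\label{eq:res}
r_n(z)=\dist\Big(0,\ \cB_n(z_n)+\sum_{m\sim n}w_{nm}J\nabla_nh_{nm}(z_n,z_m)+\cN_{\cZ_n}(z_n)\Big),
\end{equation}
where $m\sim n$ ranges over the neighbors of $n$. All residuals vanish exactly at the first-order stationary points of \eqref{eq:main}. We measure a method by
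\[
\cE=\Big(\frac1N\sum_{n=1}^N\E\,r_n(z)^2\Big)^{1/2}.
\]
In the \emph{VI version} of the problem, the $\cB_n$ in \eqref{eq:res} are arbitrary continuous maps.

The main example is the \emph{consensus penalty}
\begin{equation}\label{eq:penalty}
h_{nm}(z_n,z_m)=\frac\lambda2\big(\|x_n-x_m\|^2-\|y_n-y_m\|^2\big),
\end{equation}
which satisfies Assumption~\ref{ass:coupling} with $G=\lambda D$. Its stationary points are the fixed points of projected decentralized gradient descent-ascent with stepsize $1/\lambda$. Some relaxation is needed when $T$ is small compared with the diameter, since an exact consensus solution depends on the data of all nodes.

For \eqref{eq:penalty} with a common feasible set, the residual controls both quantities bounded in \cite{dppsp}. Let $\nu_n$ be the normal vector attaining \eqref{eq:res}, let $\bar r=\frac1N\sum_nr_n$, let $C$ bound $\|\nabla f_n\|$ on the feasible set, and put $\mathbf U=((\mathrm{Id}-W)\otimes \mathrm{Id})^{1/2}$. Then
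\begin{equation}\label{eq:source}
\frac1N\Big\|\sum_n\big(\cB_n(z_n)+\nu_n\big)\Big\|\le\bar r,
\qquad
\frac1N\|\mathbf Uz\|^2\le\frac{D(C+\bar r)}{\lambda}.
\end{equation}
The first inequality holds because the coupling terms $\lambda(\mathbf U^2z)_n$ sum to zero. For the second, multiply the $n$th residual vector by $z_n-z_1$, sum over $n$, and use $\langle\nu_n,z_n-z_1\rangle\ge0$.

\section{Algorithm}\label{sec:alg}

The obvious approach cuts the network into clusters of radius about $T$ and solves each cluster separately. This leaves a residual of order $G$ on a fraction $\tilde O(1/T)$ of the nodes, and gives $\cE=\tilde O(G/\sqrt T)$. To do better, adjacent clusters must agree in advance on values along their common boundary, and both must be able to extend these values to a solution.

We obtain such values from a second partition. The clusters of $\cP$ choose values on the boundary of $\cQ$, and the clusters of $\cQ$ then fill in the rest. To make the choices of different $\cP$-clusters compatible, we multiply the terms of $f$ by weights that are small on $\partial\cP$ and large on $\partial\cQ$. The terms joining different $\cP$-clusters then become negligible \emph{in value}. This step uses the existence of an objective function. The stationarity condition at a node changes only through the ratios of neighboring weights.

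Fix $T\ge8$ and set
\begin{equation}\label{eq:param}
R=\lfloor T/8\rfloor,\quad \ell=\ln(4RVd),\quad
\kappa=\frac{D}{R\sqrt d},\quad
\varepsilon=\frac{e^{3\ell}G}{R\sqrt d},\quad
\beta=\frac{\varepsilon\kappa}{8(Vd+1)^2}.
\end{equation}
Let $\cP$ and $\cQ$ be partitions whose clusters have diameter at most $2R$. Define
\begin{equation}\label{eq:weights}
\begin{gathered}
a_n=\min\{\dist(n,\partial\cP),R\},\qquad b_n=\min\{\dist(n,\partial\cQ),R\},\\
\Delta_n=\max\{1,a_n+b_n\},\qquad \pi_n=\exp(3\ell\,a_n/\Delta_n).
\end{gathered}
\end{equation}
Then $\pi_n=1$ on $\partial\cP$, and $\pi_n=e^{3\ell}$ on the set $S=\partial\cQ\setminus\partial\cP$ of \emph{pinned nodes}. The weights change quickly only near places where the two boundaries meet.

Each cluster $P\in\cP$ forms the function
\begin{equation}\label{eq:gP}
g_P(z_P)=\sum_{n\in P}\pi_nf_n(z_n)+\sum_{\text{edges }\{n,m\}\subset P}\min\{\pi_n,\pi_m\}\,w_{nm}h_{nm}(z_n,z_m)
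\end{equation}
on $\prod_{n\in P}\cZ_n$. It chooses a $(\kappa,\varepsilon,\beta)$-pin $(c_n)_{n\in P}$ of $g_P$ on the coordinates of the nodes in $P\cap S$.

For $Q\in\cQ$ and $n\in Q$, let $\hat r_n(z_Q)$ be the residual \eqref{eq:res} with $z_m$ replaced by $c_m$ for every $m\notin Q$. The cluster $Q$ chooses any $z_Q\in\prod_{n\in Q}\cZ_n$ such that
\begin{equation}\label{eq:fill}
\|z_n-c_n\|\le\frac DR\quad(n\in Q\cap S),\qquad
\hat r_n(z_Q)\le\frac{(3\ell+4)G}{\Delta_n}\quad(n\in Q).
\end{equation}
All choices follow a fixed rule, so nodes that simulate the same cluster obtain the same result. We call the method Pin-and-Fill and summarize it in Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{Pin-and-Fill at node $n$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE number of rounds $T\ge8$, bounds $G,D,V$, parameters \eqref{eq:param};
\STATE Draw two independent exponential variables of rate $\gamma=\ell/R$;
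\STATE For $T$ rounds, forward all known data and random variables to all neighbors;
\STATE Form the nearby clusters of two independent partitions $\cP,\cQ$ as in Lemma~\ref{lem:mpx}, and let $Q\in\cQ$ be the cluster of $n$;
\STATE \emph{Pin:} for each $P\in\cP$ that meets $Q$ or a neighbor of $Q$, compute the pin of \eqref{eq:gP};
\STATE \emph{Fill:} compute a solution $z_Q$ of \eqref{eq:fill} and output $z_n$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec:results}

Two lemmas form the localized saddle point theorem on which the method rests. The first says that pins exist.

\begin{lemma}\label{lem:exist}
Let $\cZ=\cX\times\cY$ be a product of nonempty convex compact sets, let $g$ be $C^1$, and let $I$ be a set of at most $M$ coordinates, where $M\ge1$ is an integer. For all $\kappa,\varepsilon>0$, the function $g$ has a $(\kappa,\varepsilon,\beta)$-pin on $I$ with $\beta=\varepsilon\kappa/(8(M+1)^2)$.
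\end{lemma}

There are exponentially many candidate locations for the pin, yet $\beta$ is only polynomially small in $M$. This is why weights of polynomial size suffice. The second lemma says that pins chosen separately remain valid together, under any interaction of small value.

\begin{lemma}\label{lem:compat}
For $j=1,\dots,k$, let $c^j\in\cZ^j=\cX^j\times\cY^j$ be a $(\kappa,\varepsilon,\beta)$-pin of $g_j$ on $I_j$. Let $h$ be a $C^1$ function of $z=(z^1,\dots,z^k)$ with $|h|\le\beta/4$ on $\cZ=\prod_j\cZ^j$, and put $g(z)=\sum_jg_j(z^j)+h(z)$. Write $c=(c^1,\dots,c^k)$, and let $I$ be the disjoint union of the $I_j$. Then there are $z\in\cZ$ and a vector $e$ supported on $I$ such that
\[
\|z_I-c_I\|_\infty\le\kappa,\qquad \|e\|_\infty\le\varepsilon,\qquad e\in J\nabla g(z)+\cN_{\cZ}(z).
\]
\end{lemma}

No bound on $\nabla h$ is required, and stationarity is exact in all coordinates outside $I$. The latter matters because we will divide by weights of very different sizes. The two lemmas give a guarantee for every pair of partitions.

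\begin{theorem}\label{thm:det}
Suppose that Assumptions~\ref{ass:sets} and~\ref{ass:coupling} hold, and let $\cP,\cQ$ be any partitions whose clusters have diameter at most $2R$. Then the pins exist, every system \eqref{eq:fill} is feasible, and any choice of solutions satisfies
\[
r_n(z)\le\frac{9\ell\,G}{\Delta_n}\qquad\text{for all }n.
\]
\end{theorem}

A node can thus have a large residual only if it is close to \emph{both} boundaries. For independent partitions, $\Delta_n\le k$ has probability $\tilde O(k^2/T^2)$, which balances the squared residual $\tilde O(G^2/k^2)$ at every scale $k$. This yields our main result.

\begin{theorem}\label{thm:rate}
Suppose that Assumptions~\ref{ass:sets} and~\ref{ass:coupling} hold. On every network and for every $T\ge8$, Algorithm~\ref{alg} can be carried out in $T$ rounds, and for every node $n$
\[
\big(\E\,r_n(z)^2\big)^{1/2}\le\frac{800\,G\,\ln^{5/2}(TVd)}{T}.
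\]
In particular, $\cE$ obeys the same bound.
\end{theorem}

The bound does not depend on the private objectives at all, and the network enters only through $\ln V$. For the consensus penalty, take for example $\lambda=\sqrt T$. Then both quantities in \eqref{eq:source} tend to zero in expectation, with no floor and no Minty condition. We also obtain guarantees for the worst node.

\begin{corollary}\label{cor:worst}
In the setting of Theorem~\ref{thm:rate},
\[
\E\max_nr_n(z)\le\frac{800\,G\sqrt N\,\ln^{5/2}(TVd)}{T}.
\]
If the nodes know the graph in advance, a deterministic method attains this bound and the bound on $\cE$. If moreover the graph is a tree, a deterministic method attains $\max_nr_n(z)\le720\,G\ln(TVd)/T$.
\end{corollary}

We turn to lower bounds. They hold on the path with $w_{n,n+1}=1/4$, in dimension $d\le5$, with node-dependent boxes as feasible sets. They apply to every $T$-round method, even one that knows the graph and has shared randomness. Below, $c_0>0$ is an absolute constant, $T\ge1$ and $N\ge T+2$.

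\begin{theorem}\label{thm:lower}
For every $T$-round method there is an instance of \eqref{eq:main} with $\cE\ge c_0G/T$. The instance can be taken with $f$ affine in $x$ and affine in $y$. It can also be taken with the consensus penalty \eqref{eq:penalty} and quadratic $f_n$.
\end{theorem}

Theorem~\ref{thm:rate} is therefore optimal up to logarithmic factors. The last result shows that it cannot be proved by an argument that treats the $\cB_n$ as general Lipschitz or weakly monotone operators.

\begin{theorem}\label{thm:vi}
Consider the VI version with the consensus penalty \eqref{eq:penalty} and affine operators $\cB_n$ whose Lipschitz constants are $O(\lambda)$. For every $T$-round method there is an instance with $\cE\ge c_0G/\sqrt T$, and an instance with $\E\max_nr_n\ge c_0G$. Conversely, for continuous $\cB_n$ on any network and $T\ge8$, some $T$-round method attains $\cE=O\big(G\sqrt{\ln(TV)/T}\big)$.
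\end{theorem}

Reaching $\cE\le\epsilon$ on large networks thus takes $\tilde\Theta(G/\epsilon)$ rounds for saddle point problems and $\tilde\Theta(G^2/\epsilon^2)$ rounds for VIs.

\section{Conclusion}\label{sec:conclusion}

We determined, up to logarithmic factors, the number of rounds needed to reach a given root-mean-square residual in a networked saddle point problem. It is the same for arbitrary non-convex non-concave objectives as for bilinear ones, and it is the square root of the number needed for VIs. Two questions remain open. For a fixed accuracy at the worst node, we do not know whether $\tilde O(\sqrt N)$ rounds is optimal; the two-dimensional grid is a natural test case. We also do not know which classes of objectives allow the rate $\tilde O(1/T)$ with short messages and efficient local steps.

\section{Appendix}

We use four standard properties of singular homology \cite{spanier}. The first two are homotopy invariance and the exact sequences of pairs and triples. The third is excision: for open sets $A,B$, inclusion induces $H_*(A,A\cap B)\cong H_*(A\cup B,B)$. The fourth is the K\"unneth formula over a field: if $B_i$ is open in $A_i$, there is a natural isomorphism
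\[
H_*(A_1,B_1)\otimes H_*(A_2,B_2)\cong H_*\big(A_1\times A_2,\ (B_1\times A_2)\cup(A_1\times B_2)\big).
\]
All maps between homology groups are induced by inclusions unless stated otherwise.

\subsection{Proof of Lemma~\ref{lem:mpx}}

The choice $v=n$ has a nonnegative score, so the label of $n$ is within distance $R$. The probability bound is trivial for $k\ge R$, because $\gamma R\ge1$. Let $j=k+1\le R$. The event in question implies that the ball of radius $j$ around $n$ meets two clusters.

All labels of nodes in this ball lie in the ball $B$ of radius $2R$ around $n$. The probability that $\xi_v>R$ for some $v\in B$ is at most $Ve^{-\gamma R}\le1/(4R)\le\gamma$. For every real $t$ we have $\Pr[\xi_v>t+2j]\ge e^{-2j\gamma}\Pr[\xi_v>t]$. Condition on the other variables and sum over $v\in B$. This shows that, with probability at least $e^{-2j\gamma}$, one of the numbers $\xi_v-\dist(n,v)$, $v\in B$, exceeds all the others by more than $2j$. If this happens and no $\xi_v$ with $v\in B$ exceeds $R$, then all nodes within distance $j$ of $n$ take the same label. The probability of the event is therefore at most $2j\gamma+\gamma\le3j\gamma$. \qed

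\subsection{Proof of Lemma~\ref{lem:exist}}

Put $\mu=\kappa/(M+1)$ and $\delta=\varepsilon\mu/4$, so that $(M+1)\beta=\delta/2$.

\emph{Step 1: a staircase from $0$ to $\delta$.} Choose a $\kappa$-periodic $C^1$ function $\theta:\R\to[0,1]$ that vanishes near $\kappa\mathbb Z$, equals $1$ at distance at least $\mu/2$ from $\kappa\mathbb Z$, and satisfies $|\theta'|\le4/\mu$. For $0\le i\le M$ and $0\le j\le M+1$, let
\[
B_i(z)=\prod_{k\in I}\theta(z_k-i\mu),\qquad
\psi_j=\delta\Big(1-\prod_{i<j}(1-B_i)\Big).
\]
For each coordinate $k$, at most one $i$ has $\dist(z_k-i\mu,\kappa\mathbb Z)<\mu/2$. For every other $i$ we have $\theta(z_k-i\mu)=1$ and $\theta'(z_k-i\mu)=0$. Since $|I|\le M$, at every point some $B_i$ equals $1$. Hence
\begin{equation}\label{eq:stair}
0=\psi_0\le\psi_1\le\dots\le\psi_{M+1}=\delta,\qquad
\|\nabla\psi_j\|_\infty\le4\delta/\mu=\varepsilon.
\end{equation}

\emph{Step 2: the pair $(g-\delta,g)$ is $(\delta/2)$-persistent.} Let $\Omega^0=\cX\times\R^{q'}$ and $E^0=\cX\times(\R^{q'}\setminus\cY)$. Since $\cX$ and $\cY$ are convex and compact, $H_*(\Omega^0,E^0)\cong H_*(\R^{q'},\R^{q'}\setminus\{0\})$ is one-dimensional. Let $t^*$ be the infimum of those $t$ for which its generator lies in the image of $H_*([g]_t,E^0)$. This number is finite, because $[g]_t=E^0$ for $t\le\min_\cZ g$ and $[g]_t=\Omega^0$ for $t>\max_\cZ g$.

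Take a class in $H_*([g]_{t^*+\delta/4},E^0)$ that maps to the generator. By the exact sequence of the triple $(\Omega^0,[g]_{t^*-\delta/4},E^0)$, its image in $H_*(\Omega^0,[g]_{t^*-\delta/4})$ is nonzero. The map producing this image factors through
\[
H_*\big([g]_{t^*+\delta/4},[g]_{t^*-3\delta/4}\big)\to H_*\big([g]_{t^*+3\delta/4},[g]_{t^*-\delta/4}\big),
\]
which is therefore nonzero. As $[g-\delta]_t=[g]_{t+\delta}$, this is the claim with $t=t^*-3\delta/4$.

\emph{Step 3: one stair is $\beta$-persistent.} Let $u''\le u'\le u$. Suppose that $(u'',u')$ is not $\beta_1$-persistent and $(u',u)$ is not $\beta_2$-persistent. The sequence
\[
H_*([u']_t,[u]_t)\to H_*([u'']_t,[u]_t)\to H_*([u'']_t,[u']_t)
\]
is exact and natural in $t$. After raising $t$ by $\beta_1$, any class in the middle group maps to zero on the right, so it comes from the left. It vanishes after raising $t$ by a further $\beta_2$. Thus $(u'',u)$ is not $(\beta_1+\beta_2)$-persistent. By Step 2 and \eqref{eq:stair}, the pair $(g-\psi_{j+1},g-\psi_j)$ must be $\beta$-persistent for some $j\le M$. Fix this $j$, and write $u=g-\psi_j$ and $u'=g-\psi_{j+1}$.

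\emph{Step 4: one cell is $\beta$-persistent.} The hyperplanes $z_k\in j\mu+\kappa\mathbb Z$, $k\in I$, divide the space into disjoint open cells $O_\nu$. Each is a cube of side $\kappa$ in the coordinates $I$. The difference $u-u'=\delta B_j\prod_{i<j}(1-B_i)$ vanishes near these hyperplanes. So $u-u'=\sum_\nu\phi_\nu$, where $\phi_\nu\ge0$ is $C^1$, depends only on $z_I$, and is supported in $O_\nu$.

The open sets $[u]_t$ and $[u']_t\cap\bigcup_\nu O_\nu$ cover $[u']_t$. Likewise, $[u]_t$ and $[u']_t\cap O_\nu$ cover $[u-\phi_\nu]_t$. Applying excision twice gives
\[
H_*([u']_t,[u]_t)\cong\bigoplus_\nu H_*([u']_t\cap O_\nu,[u]_t\cap O_\nu)\cong\bigoplus_\nu H_*([u-\phi_\nu]_t,[u]_t),
\]
naturally in $t$. Hence $(u-\phi_\nu,u)$ is $\beta$-persistent for some $\nu$. There is $c\in\cZ$ with $\phi_\nu(c)>0$, since otherwise $[u-\phi_\nu]_t=[u]_t$ for all $t$.

Take $\psi=\psi_j$ and $\phi=\phi_\nu$. We have just shown condition (c) of Definition~\ref{def:pin}. Condition (a) holds because $c\in O_\nu$. Condition (b) follows from \eqref{eq:stair}, because $\psi+\phi=\psi_{j+1}$ on $O_\nu$. \qed

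\subsection{Proof of Lemma~\ref{lem:compat}}

Let $\psi_j,\phi_j$ now denote the functions that certify the pin $c^j$, and let $\cY^j\subset\R^{q_j}$. We give block $j$ an extra variable $s_j$ and define
\begin{gather*}
\Phi_j(z^j,s_j)=g_j(z^j)-\psi_j(z^j)-s_j\phi_j(z^j),\qquad
\Omega_j=\cX^j\times\R^{q_j}\times(-\infty,1],\\
K_j=\cZ^j\times[0,1],\qquad E_j=\Omega_j\setminus K_j,\qquad
A_j(t)=E_j\cup\{\omega\in\Omega_j:\Phi_j(\omega)<t\}.
\end{gather*}
The sets $E_j$ and $A_j(t)$ are open in $\Omega_j$.

\emph{Step 1: rewriting persistence.} We drop the index $j$ in this step, and write $u=g-\psi$ and $E^0=\cX\times(\R^{q}\setminus\cY)$ for this block. Consider the open set
\[
B(t)=\big(E^0\times(-\infty,1]\big)\cup\{(z,s)\in\Omega:u(z)-\max\{s,0\}\phi(z)<t\}.
\]
We have $A(t)=B(t)\cup E$, so excision gives $H_*(A(t),E)\cong H_*(B(t),B(t)\cap E)$. Here
\[
B(t)\cap E=\big(E^0\times(-\infty,1]\big)\cup\big([u]_t\times(-\infty,0)\big).
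\]
The projection $(z,s)\mapsto z$ is a homotopy equivalence $B(t)\to[u-\phi]_t$, as one sees by sliding $s$ to $1$ and using $\phi\ge0$. It is also a homotopy equivalence $B(t)\cap E\to[u]_t$, by sliding $s$ to $-1$. By the five lemma, $H_*(A(t),E)\cong H_*([u-\phi]_t,[u]_t)$, naturally in $t$. Condition (c) therefore provides levels $t_j$ for which
\[
H_*(A_j(t_j),E_j)\to H_*(A_j(t_j+\beta),E_j)\quad\text{is nonzero.}
\]

\emph{Step 2: taking the product.} Put $C_j=A_j(t_j+\beta)$. Let $\tau_j\le t_j$ be the infimum of those $t\le t_j+\beta$ for which $H_*(A_j(t),E_j)\to H_*(C_j,E_j)$ is nonzero. It is finite because $A_j(t)=E_j$ for small $t$. With $\eta=\beta/(4k)$, let
\[
L_j=A_j(\tau_j-\eta),\qquad F_j=A_j(\tau_j+\eta).
\]
The map $H_*(L_j,E_j)\to H_*(C_j,E_j)$ is zero, so $H_*(C_j,E_j)\to H_*(C_j,L_j)$ is injective. Hence $H_*(F_j,E_j)\to H_*(C_j,L_j)$ is nonzero.

Let $\Omega,K,F,C$ be the products of the $\Omega_j,K_j,F_j,C_j$, and let $E=\Omega\setminus K$. Let $L$ be the set of points of $\Omega$ whose $j$th component lies in $L_j$ for some $j$. Note that $E\subset L$. By the K\"unneth formula and excision, the map
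\begin{equation}\label{eq:nonzero}
H_*(F,F\cap E)\to H_*(C,C\cap L)\cong H_*(C\cup L,L)
\end{equation}
is nonzero. Now define
\[
\Phi=\sum_j\Phi_j+h,\qquad \tau=\sum_j\tau_j,\qquad A=E\cup\{\omega\in\Omega:\Phi(\omega)<\tau+\beta/2\}.
\]
A point of $F\setminus E$ lies in $K$ and satisfies $\Phi<\tau+k\eta+\beta/4=\tau+\beta/2$. So $F\subset A$.

A point of $\Omega$ outside $C\cup L$ lies in $K$. It satisfies $\Phi_j\ge\tau_j-\eta$ for all $j$, and $\Phi_i\ge\tau_i+\beta$ for some $i$. Thus $\Phi\ge\tau+\beta-k\eta-\beta/4=\tau+\beta/2$ there. So $A\subset C\cup L$.

It follows that \eqref{eq:nonzero} factors through $H_*(A,E)$, and therefore
\begin{equation}\label{eq:AE}
H_*(A,E)\ne0.
\end{equation}

\emph{Step 3: finding the point.} We claim that some $(z,s)\in K$ satisfies
\begin{equation}\label{eq:crit}
z^j\in\supp\phi_j\ \text{ for all }j,\qquad 0\in J\nabla_z\Phi(z,s)+\cN_\cZ(z).
\end{equation}
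Suppose not. To each $(\bar z,\bar s)\in K$ we attach a vector field and an open neighborhood in the ambient Euclidean space, as follows.
\begin{itemize}
\item If $\bar z^j\notin\supp\phi_j$ for some $j$, take the field $-\partial/\partial s_j$. Near $(\bar z,\bar s)$, the derivative of $\Phi$ along it is $\phi_j=0$.
\item Otherwise there is $z'=(x',y')\in\cZ$ with $\langle J\nabla_z\Phi(\bar z,\bar s),z'-\bar z\rangle<0$. Take the field $\dot x=x'-x$, $\dot y=y-y'$, $\dot s=0$. Near $(\bar z,\bar s)$, the derivative of $\Phi$ along it is negative.
\end{itemize}
By compactness there are finitely many smooth nonnegative functions, each compactly supported in one of these neighborhoods, whose sum is positive on $K$. Use them as coefficients to add up the corresponding fields. The result is a smooth compactly supported field. Along its flow, $\Phi$ never increases. On $K$, the derivative of $\Phi+\sum_js_j$ is negative, and hence bounded away from zero.

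The forward flow preserves $\Omega$. Indeed, the $s_j$ do not increase, and $x(t)$ is a convex combination of $x(0)$ and the points $x'$. It also preserves $E$. A negative $s_j$ stays negative. Moreover $y(0)$ is a convex combination of $y(t)$ and the points $y'$, so if $y(0)$ is infeasible then so is $y(t)$. Consequently the flow preserves $A$.

Since $\Phi+\sum_js_j$ is bounded on $K$, there is a time by which every trajectory starting in $\Omega$ has entered $E$. The identity of $(A,E)$ is thus homotopic, through maps of pairs, to a map into $E$. This contradicts \eqref{eq:AE} and proves the claim.

Take $(z,s)$ as in \eqref{eq:crit} and let $e=J\nabla_z\sum_j(\psi_j+s_j\phi_j)$, evaluated at $z$. This vector is supported on $I$ and belongs to $J\nabla g(z)+\cN_\cZ(z)$. Since $s_j\in[0,1]$, condition (b) gives $\|e\|_\infty\le\varepsilon$. Condition (a) gives $\|z_I-c_I\|_\infty\le\kappa$. \qed

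\subsection{Proof of Theorem~\ref{thm:det}}

A cluster has at most $V$ nodes, so the pins exist by Lemma~\ref{lem:exist} with $M=Vd$. We will use $1/R\le2/\Delta_n$ several times.

\emph{Step 1: the weights vary slowly.} Let $m\sim n$, so that $|a_n-a_m|\le1$ and $|b_n-b_m|\le1$. We claim that $|a_n/\Delta_n-a_m/\Delta_m|\le1/\Delta_n$. This is clear if $a_n+b_n=0$, since both ratios lie in $[0,1]$. If $a_m+b_m=0$, it follows from $a_n\le1$. In the remaining case,
\[
\Big|\frac{a_n}{\Delta_n}-\frac{a_m}{\Delta_m}\Big|
=\frac{|(a_n-a_m)b_m-a_m(b_n-b_m)|}{\Delta_n\Delta_m}\le\frac1{\Delta_n}.
\]
Using $1-e^{-t}\le t$, we obtain
\begin{equation}\label{eq:slow}
0\le1-\frac{\min\{\pi_n,\pi_m\}}{\pi_n}\le\frac{3\ell}{\Delta_n}.
\end{equation}

\emph{Step 2: replacing neighbors by their pins.} Let $n\in Q\in\cQ$. Let $z$ be feasible on $Q$ and its neighbors, with $\|z_m-c_m\|\le D/R$ for all neighbors $m\in S$ of $n$. We claim that
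\begin{equation}\label{eq:swap}
|r_n(z)-\hat r_n(z_Q)|\le2G/\Delta_n.
\end{equation}
By Assumption~\ref{ass:coupling}, the left side is at most $(G/D)\sum_{m\sim n,\,m\notin Q}w_{nm}\|z_m-c_m\|$. Every $m$ in this sum lies in $\partial\cQ$. If all of them lie in $S$, the bound is at most $G/R\le2G/\Delta_n$. Otherwise one of them lies in $\partial\cP$. Then $a_n\le1$ and $b_n=0$, so $\Delta_n=1$, and the bound is at most $G$.

\emph{Step 3: feasibility of \eqref{eq:fill}.} Fix $Q\in\cQ$. Let $U$ be the union of the $\cP$-clusters that meet $Q$ or a neighbor of $Q$. It lies in a ball of radius $4R+1\le T$, so $|U|\le V$.

Let $h$ be the sum of $w_{nm}h_{nm}$ over the edges inside $U$ that join different $\cP$-clusters. Both ends of such an edge have weight $\pi=1$. Hence $\sum_{P\subset U}g_P+h$ is the function \eqref{eq:gP} with $U$ in place of $P$.

Each $h_{nm}$ has oscillation at most $2GD$ on $\cZ_n\times\cZ_m$, and the $w_{nm}$ over edges inside $U$ sum to at most $V/2$. After subtracting a constant from $h$, we thus have $|h|\le VGD/2$ on the feasible set. On the other hand, \eqref{eq:param} gives
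\[
\frac\beta4=\frac{(4RVd)^3\,GD}{32R^2d\,(Vd+1)^2}\ge\frac{64RV^3d^2\,GD}{128V^2d^2}\ge\frac{VGD}2.
\]
So Lemma~\ref{lem:compat} applies. It gives a feasible $z^*=(z_n^*)_{n\in U}$ with $\|z_n^*-c_n\|\le\sqrt d\,\kappa=D/R$ for $n\in U\cap S$. Every $n\in Q$ has all its neighbors in $U$, and therefore
\[
e_n\in\pi_n\cB_n(z_n^*)+\sum_{m\sim n}\min\{\pi_n,\pi_m\}\,w_{nm}J\nabla_nh_{nm}(z_n^*,z_m^*)+\cN_{\cZ_n}(z_n^*).
\]
Here $e_n=0$ if $n\notin S$, while $\|e_n\|\le\sqrt d\,\varepsilon=\pi_nG/R$ if $n\in S$. Divide by $\pi_n$, which leaves the cone unchanged, and use \eqref{eq:slow} to get
\[
r_n(z^*)\le\frac GR+\frac{3\ell G}{\Delta_n}\le\frac{(3\ell+2)G}{\Delta_n}.
\]
By \eqref{eq:swap}, the point $z_Q^*$ solves \eqref{eq:fill}.

\emph{Step 4: the output.} Let $z$ be assembled from arbitrary solutions of the systems \eqref{eq:fill}. Then $\|z_m-c_m\|\le D/R$ for all $m\in S$. By \eqref{eq:swap} and $\ell\ge1$, we get $r_n(z)\le(3\ell+6)G/\Delta_n\le9\ell G/\Delta_n$. \qed

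\subsection{Proof of Theorem~\ref{thm:rate}}

We first count rounds. The $\cP$-clusters that node $n$ simulates lie within distance $4R+1$ of $n$. Their weights and pinned nodes are determined by the labels within distance $5R+2$. These labels are determined by the random variables within distance $6R+2\le T$. So $T$ rounds suffice.

Lemma~\ref{lem:mpx} applies with $\gamma=\ell/R$, and all clusters have diameter at most $2R$. Since the two partitions are independent, for $k\ge1$,
\[
\Pr[\Delta_n\le k]\le\Pr[a_n\le k]\,\Pr[b_n\le k]\le9\gamma^2(k+1)^2.
\]
We use this bound for $k<R$ and the trivial bound for $k\ge R$. This gives
\[
\E\,\Delta_n^{-2}=\sum_{k\ge1}\Pr[\Delta_n\le k]\Big(\frac1{k^2}-\frac1{(k+1)^2}\Big)
\le\sum_{k=1}^{R-1}\frac{27\gamma^2}{k}+\frac1{R^2}.
\]
Since $1+\ln R\le\ell$, we conclude that
\begin{equation}\label{eq:moment}
\E\,\Delta_n^{-2}\le28\,\ell^3/R^2.
\end{equation}
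Theorem~\ref{thm:det} now gives $(\E\,r_n^2)^{1/2}\le48\,G\ell^{5/2}/R$. Finally, $R\ge T/16$ and $\ell\le\ln(TVd)$. \qed

\subsection{Proof of Corollary~\ref{cor:worst}}

The first bound follows from $\E\max_nr_n\le(\sum_n\E\,r_n^2)^{1/2}$. The numbers $\Delta_n$ depend only on the graph and the partitions. So if the graph is known, \eqref{eq:moment} lets the nodes fix in advance two partitions with $\sum_n\Delta_n^{-2}\le28N\ell^3/R^2$, and Theorem~\ref{thm:det} gives the deterministic bounds.

For a tree, choose a root. Obtain $\cP$ by cutting every edge whose deeper end has depth $0$ modulo $R$. Obtain $\cQ$ in the same way from depth $\lfloor R/2\rfloor$ modulo $R$. The clusters have diameter at most $2R$, and the two boundaries are at distance at least $\lfloor R/2\rfloor-1$. Hence $\Delta_n\ge\max\{1,\lfloor R/2\rfloor-1\}\ge R/5$ for all $n$. Theorem~\ref{thm:det} gives $r_n\le45\ell G/R\le720\,G\ln(TVd)/T$. \qed

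\subsection{Proof of Theorem~\ref{thm:lower}}

In this proof and the next, $G$ and $D$ are absolute constants; other values follow by rescaling. Put $K=T+2$. Divide the path into $\lfloor N/K\rfloor\ge N/(2K)$ blocks of $K$ consecutive nodes, and give each leftover node the feasible set $\{0\}$. Number the nodes of a block $1,\dots,K$. Each block has an independent uniform sign $\sigma$, which appears only in the data of its first node. The output of node $K$ is then independent of $\sigma$. We bound the error on average over the signs, so the bounds hold for some fixed choice of signs.

\emph{The bilinear instance.} Node $n$ minimizes over $u_n\in[-1,1]$ and maximizes over $y_n\in[-1,1]$. Each block contributes
\[
\varphi(u,y)=y_1(u_1-\sigma)+\sum_{n=2}^Ky_n(u_n-u_{n-1}).
\]
Let $z'=(u',y')$ with $u_n'=\sigma$ and $y_n'=-\sigma$ for all $n$. Since $\varphi$ is affine in each argument,
\[
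\langle J\nabla\varphi(z),z-z'\rangle=\varphi(u,y')-\varphi(u',y)=1-\sigma u_K.
\]
Normal vectors at $z$ have a nonnegative inner product with $z-z'$. So the left side is at most $\sqrt8\sum_{n=1}^Kr_n$. Taking expectations gives $\sum_{n=1}^K\E\,r_n\ge1/\sqrt8$. Summing over blocks,
\[
\cE\ge\frac1N\sum_{n=1}^N\E\,r_n\ge\frac1{2\sqrt8\,K}.
\]

\emph{The instance with the consensus penalty.} Take $\lambda=4$, $p=3$ and $q=2$. The node at position $i$ of the path stores a scalar $u$ in coordinate $i\bmod3$ of its minimization variable, and a scalar $v$ in coordinate $(i-1)\bmod3$. It stores a scalar $y$ in coordinate $i\bmod2$ of its maximization variable. Its feasible set fixes the other coordinates at zero. The weighted penalty on the edge $\{n-1,n\}$ then equals
\begin{equation}\label{eq:wire}
-v_nu_{n-1}+(\text{quadratic terms that each involve one node}).
\end{equation}
The one-node terms can be cancelled by the choice of the $f_n$.

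Let $u_n,y_n\in[-1,1]$, $v_1=0$, and $v_n\in[-2,2]$ for $n\ge2$. By \eqref{eq:wire}, there are quadratic $f_n$ for which each block contributes
\[
\varphi(u,y)+\frac12\sum_{n=2}^K\zeta_n^2,\qquad\zeta_n=v_n-u_{n-1}-y_n,
\]
because the products $y_nu_{n-1}$ cancel in this expression. The derivative in $v_n$ is $\zeta_n$. It is nonnegative at $v_n=2$ and nonpositive at $v_n=-2$, so the normal cone cannot reduce it, and $|\zeta_n|\le r_n$.

The derivatives in $u_n$ and $y_n$ differ from those of $\varphi$ by $|\zeta_{n+1}|$ and $|\zeta_n|$ respectively, where $\zeta_1=\zeta_{K+1}=0$. The residuals of $(u,y)$ in the bilinear instance therefore sum to at most $3\sum_{n=1}^Kr_n$ over the block. The previous bound applies with an extra factor $1/3$. \qed

\subsection{Proof of Theorem~\ref{thm:vi}}

Use the blocks, the signs and the coordinates of \eqref{eq:wire}, with $y_n=0$, $v_1=0$, and all other $u_n,v_n$ in $[-1,1]$. Put $v_{K+1}=0$. By \eqref{eq:wire}, we can choose affine maps $\cB_n$ with bounded coefficients so that the operator in \eqref{eq:res} has the components
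\[
u_1:\ -2\sigma-v_2,\qquad\quad
v_n:\ v_n-u_{n-1},\qquad\quad
u_n:\ -4v_n-v_{n+1}\qquad(2\le n\le K).
\]
Suppose that all nodes of a block have $r_n<1/2$. The $u_1$-component has sign $-\sigma$ and magnitude at least $1$. Only the normal cone at $u_1=\sigma$ can offset it, so $u_1=\sigma$.

Assume that $u_{n-1}=\sigma$. The normal cone cannot reduce the $v_n$-component, so $|v_n-\sigma|<1/2$. The $u_n$-component then has sign $-\sigma$ and magnitude at least $1$, which forces $u_n=\sigma$. By induction, $u_K=\sigma$.

This last event has probability at most $1/2$. Each block therefore contains a node with $r_n\ge1/2$ with probability at least $1/2$. It follows that $\E\max_nr_n\ge1/4$ and $\cE^2\ge1/(16K)$.

For the upper bound, take one partition $\cP$ from Lemma~\ref{lem:mpx}, with $R=\lfloor T/8\rfloor$ and $\gamma=\ln(4RV)/R$. Each cluster assigns arbitrary feasible values to its outside neighbors and solves its own VI exactly. A solution exists by Brouwer's theorem. Then $r_n=0$ outside $\partial\cP$, and $r_n\le G$ on $\partial\cP$ by Assumption~\ref{ass:coupling}. Lemma~\ref{lem:mpx} with $k=0$ gives $\E\,r_n^2\le3\gamma G^2$. \qed

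\end{document}
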